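\documentclass[aps,onecolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{On the Frequency of Record-Breaking Temperatures in a Strongly
Persistent Gaussian Climate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how long-term persistence changes the frequency and the size of
records in a Gaussian time series. We assume that the variogram is concave,
grows slowly, and has a smooth limiting shape on a logarithmic time axis, and
that the short-time noise is not too weak. The probability of a record in
year $n$ is then asymptotically $\rho/n$, where $\rho\ge1$ is an explicit
function of three slopes of this shape, and the record jumps are exponential.
For a variogram that grows regularly as $(\ln t)^a$ with $0\le a<1$, we find
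$\rho=1+a$. For stationary correlations $At^{-\gamma}$, with $A(1+\gamma)$
below a fixed constant less than 1, the enhancement is
$1+A\gamma\ln n/(n^\gamma-A)+o(1)$, uniformly in $\gamma$. Under the same
general assumptions, a slow linear warming separates the rates of record
highs and record lows by an explicit multiple of the warming rate. Finally,
for $1/f$ noise of any strength, with a concave logarithmic variogram and a
white component, long-standing records are broken at the universal rate
$2/n$.
\end{abstract}
\maketitle

\section{INTRODUCTION}

A run of record temperatures has two familiar explanations. The climate may
be warming, or it may be passing through a slow natural fluctuation. To weigh
one against the other, we need the answer to a basic question: how many
records can persistence produce by itself?

For independent, identically distributed temperatures, year $n$ sets a record
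with probability $1/n$ \cite{Renyi}. Redner and Petersen \cite{RP} compared
this law with data from Philadelphia and examined how a linear trend alters
it. They also simulated Gaussian temperatures with correlations
$t^{-\gamma}$, $0.5\le\gamma\le1.5$, and saw no change in either the
frequency or the size of records. Later simulations found that the number of
records does rise with persistence \cite{NMT,SMD}, and some ocean
temperatures have spectra close to $1/f$ \cite{FB}, which corresponds to
$\gamma\to0$. In this work, we locate the regime in which the $1/n$ law gives
way, and we derive the law that replaces it.

Earlier theory lies on either side of this regime. Weakly dependent sequences
are treated in Refs.~\cite{Haiman,FKP}; the latter also expresses Gaussian
record probabilities as orthant integrals. Random walks and fractional
Brownian motion have a number of records that grows as a power of $n$
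\cite{MZ,GMS,Molchan}. Closest to our approach, Aurzada, Guillotin-Plantard,
and P\`ene \cite{AGP} bound the record probability of a process with
stationary increments in terms of its mean maximum, up to slowly varying
factors. The effect that we study is smaller than those factors. Much is also
known about the maximum itself under very slow decay of correlations
\cite{MY,LM} and under logarithmic correlations \cite{DRZ,FL}. We are not
aware of an earlier formula for the enhanced record rate in this regime.

A heuristic shows what to expect. If $V(n)$ is the variance that is visible
in $n$ years, the record temperature should be near $\sqrt{2V(n)\ln n}$. By
the recursion of Ref.~\cite{RP}, each new record should add
$\sqrt{V(n)/(2\ln n)}$. Dividing the annual growth of the first quantity by
the second gives the rate $n^{-1}(1+d\ln V/d\ln\ln n)$. This is correct,
under our assumptions, for spectra no steeper than $1/f$. For steeper spectra
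the slow fluctuations can freeze, as in the generalized random energy model
(GREM) \cite{GREM}, and the answer changes.

The general law is Theorem~\ref{main} of Sec.~\ref{model}, which is our main
result. To prove it, we find the leading behavior of the maximum
(Sec.~\ref{growth}), determine which earlier years compete with a new record
(Sec.~\ref{near}), and from this obtain the size and frequency of records
(Sec.~\ref{freq}). We add a warming trend in Sec.~\ref{warm} and treat $1/f$
noise in Sec.~\ref{pink}. Section~\ref{disc} contains a summary and the
limitations of the results.

\section{PERSISTENT TEMPERATURE FLUCTUATIONS}
\label{model}

\subsection{Assumptions and the record law}

Let $X_t$ be the temperature anomaly on a fixed calendar day of year $t$. We
take it to be centered and Gaussian, with variogram
\[
 \tfrac12\langle (X_s-X_t)^2\rangle=V(|s-t|),\qquad s\ne t .
\]
A stationary series with unit variance and correlation function $C$ has
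$V=1-C$. Let $\Delta_n=(X_n-\max_{t<n}X_t)^+$ be the jump of the record in
year $n$, and let $p_n=\Prob(\Delta_n>0)$.

Throughout, $V$ is positive, nondecreasing, concave, and continuously
differentiable on $[1,n]$. It may depend on $n$, so that crossovers are
included. Put $L=\ln n$ and $S(t)=tV'(t)$. Thus $S$ is the variance per
$e$-fold of time scale, and constant $S$ means $1/f$ noise. We assume the
following as $n\to\infty$.

\begin{itemize}
\item[(H1)] {\em Slow growth.} There are constants $\kappa<1$ and $K\ge1$
with $S(t)\le\kappa V(t)$ and $S(t)\ln t\le KV(t)$ on $[1,n]$.
\item[(H2)] {\em Limiting shape.} There is a continuously differentiable $W$
on $(0,1]$, with $W(1)=1$, such that $LS(n^x)/V(n)\to W'(x)$ uniformly on
compact subsets of $(0,1]$. Hence $V(n^x)/V(n)\to W(x)$.
\end{itemize}
We set $W(0)=0$, allowing a jump at the origin, and define three slopes:
\begin{equation}
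 \lambda=W'(1),\qquad
 \lambda_-=\inf_{0<x\le1}\frac{W(x)}{x},\qquad
 \lambda_+=\sup_{0\le x<1}\frac{1-W(x)}{1-x}.
\end{equation}
\begin{itemize}
\item[(H3)] {\em Sufficient short-time noise.} We have $\lambda_->0$,
$LV(1)/V(n)\to\infty$, and $V(t)/V(n)\ge[\lambda_--o(1)]\ln t/L$ uniformly on
$[1,n]$.
\end{itemize}
The last assumption follows from (H2) whenever $V(1)/V(n)$ stays away from
zero.

\begin{theorem}
\label{main}
Under (H1)--(H3),
\begin{equation}
\label{rho}
 np_n\longrightarrow\rho=\frac{\lambda+\lambda_+}{\sqrt{\lambda_-\lambda_+}}.
\end{equation}
Given a record in year $n$, the scaled jump $\beta_n\Delta_n$ converges in
law to a unit exponential, and its mean tends to 1, where
$\beta_n=\sqrt{2\ln n/[\lambda_-V(n)]}$.
\end{theorem}

Since $\lambda_-\le1\le\lambda_+$, we always have $\rho\ge1$. If $W(x)\ge x$,
as happens when $S$ is nonincreasing, then $\lambda_\pm=1$ and
$\rho=1+\lambda\le2$.

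\subsection{Examples}
\label{examples}

{\em Power-law correlations.} Let $C(t)=At^{-\gamma}$ for $t\ge1$, with
$A,\gamma>0$ and $A(1+\gamma)\le\kappa<1$. Then (H1) holds and
$V(1)\ge1-\kappa$. Every sequence of parameters has a subsequence on which
$A$ converges and $\gamma L\to s\in[0,\infty]$. Along it, (H2) holds with the
concave shape $W(x)=(1-Ae^{-sx})/(1-Ae^{-s})$. Therefore, uniformly in $A$
and $\gamma$,
\begin{equation}
\label{power}
 np_n=1+\frac{A\gamma\ln n}{n^\gamma-A}+o(1).
\end{equation}
The enhancement disappears for fixed $\gamma$, in agreement with
Ref.~\cite{RP}, but it is of order one when $\gamma$ is of order $1/\ln n$.
Summing Eq.~\eqref{power} with $A$ fixed, $\gamma\to0$, and
$\gamma\ln n\to s\in(0,\infty)$, the mean number of extra records is
asymptotic to $\gamma^{-1}\int_0^s Az\,(e^z-A)^{-1}dz$. The integral
increases to the dilogarithm $\mathrm{Li}_2(A)$ as $s$ grows.

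{\em Powers of a logarithm.} Let $V$ be independent of $n$, with
\begin{equation}
\label{index}
 V'(1)<V(1),\qquad \frac{d\ln V}{d\ln\ln t}\to a\in[0,1).
\end{equation}
An example is $V=(1+\ln t)^a$. Here (H1) holds because $V-S$ is positive and
nondecreasing and $S\ln t/V$ is bounded. Also (H2) holds with $W=x^a$, and
(H3) holds because $V(t)/\ln t$ eventually decreases to zero. Thus
\begin{equation}
\label{onea}
 p_n\sim\frac{1+a}{n}.
\end{equation}

{\em Weak $1/f$ noise.} For $V=1+\epsilon\ln t$, the shape is affine along
subsequences, and $np_n=1+\epsilon L/(1+\epsilon L)+o(1)$ as $\epsilon\to0$
and $n\to\infty$, at any relative speed.

{\em Freezing.} For $V=1+\epsilon(1+\ln t)^2$ with
$\epsilon L^2\to s^2<\infty$, we have $W=(1+s^2x^2)/(1+s^2)$. Then
$\rho=1+2s^2/(1+s^2)$ for $0\le s\le1$, as the heuristic predicts, but
$\rho=2\sqrt s$ for $s\ge1$.

\subsection{Conventions}

In the proofs we choose the temperature unit so that $V(n)=2L$. Then
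$\beta_n$ equals the constant $\beta=\lambda_-^{-1/2}\ge1$. We continue $V$
to $[0,1]$ along its tangent at 1, and to $t>n$ as $V(n)+S(n)\ln(t/n)$. This
preserves concavity and (H1). With $w=V(0)\ge(1-\kappa)V(1)$, the assumptions
give
\begin{equation}
\label{units}
 w\to\infty,\qquad S(n^x)\to2W'(x),\qquad
 2\ln t\le[\beta^2+o(1)]V(t)\quad\text{for }1\le t=O(n).
\end{equation}

By concavity, $V(t)-w=\int_0^\infty\min(t,s)\,[-dV'(s)]$. Now $\min(t,s)$ is
the variogram of a moving Brownian increment of length $s$. Superposing
independent processes of this kind gives a centered Gaussian process $Z$ on
the line, with variogram $V-w$ and $Z(0)=0$. An {\em array} is a vector
\begin{equation}
\label{array}
 X_i=Z(t_i)+\sqrt w\,\xi_i,\qquad t_1\le\dots\le t_N,\qquad
 |t_i-\alpha i|\le1,
\end{equation}
where the $\xi_i$ are standard normals, independent of each other and of $Z$.
We require $\alpha\le1$, with $\alpha$, $N/n$, and $n/N$ bounded away from
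zero. The variogram of an array is $V_{ij}=V(|t_i-t_j|)$ for $i\ne j$, and
$V_{ii}=0$. The choice $t_i=i$ reproduces the increments of our series. For a
set $B$ of indices, write $m(B)=\langle\max_BX\rangle$, and let $\bar X_B$ be
the average of $X$ over $B$. The letter $c$ denotes positive constants, and
$\wedge$ and $\vee$ denote minimum and maximum.

We use four known facts about a centered Gaussian vector.
\begin{itemize}
\item[(i)] Its mean maximum is nondecreasing in the variogram
(Sudakov--Fernique \cite{AT}).
\item[(ii)] If all variances are at most $\sigma^2$, its maximum $M$ obeys
$\langle e^{z(M-\langle M\rangle)}\rangle\le e^{z^2\sigma^2/2}$ for all real
$z$ \cite{AT}.
\item[(iii)] The probability of a translate of a convex set is a log-concave
function of the translation \cite{Prekopa}.
\item[(iv)] If $\cA$ is the event that $X$ lies in a convex set, and $F$ is
convex, then
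$\langle F(X-\langle X|\cA\rangle)\,|\,\cA\rangle\le\langle F(X)\rangle$
(Harg\'e \cite{Harge}).
\end{itemize}

\section{GROWTH OF THE MAXIMUM}
\label{growth}

Let $\hat W_x$ be the greatest convex minorant of $W$ on $[0,x]$, and put
\[
 \cE(x)=\int_0^x\sqrt{\hat W_x'(y)}\,dy,\qquad 0<\cE(x)\le\sqrt x .
\]

\begin{lemma}
\label{max}
The function $\cE$ is continuous and nondecreasing. If $B$ is a run of
$n^{x+o(1)}$ consecutive indices of an array, $0<x\le1$, then
$m(B)=2L[\cE(x)+o(1)]$. For every $\epsilon>0$ and all large $n$,
\begin{equation}
\label{tail}
 \Prob\Big(\max_BX-\bar X_B<2L[\cE(x)-\epsilon]\Big)\le n^{-4}.
\end{equation}
\end{lemma}

We start from the known ground state of the GREM \cite{GREM}. Consider a tree
with $p$ levels and branching number $n^{x/p+o(1)}$. Put independent centered
Gaussians on its edges, with variances depending only on the level, and
assign to each leaf the sum along its path. Suppose that leaves whose common
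ancestor has height $j$ have variogram $2L[F(jx/p)+o(1)]$, where $F$ is the
polygon through these values and $F(0)=0$. Then the mean maximum is
$2L[\int_0^x(\hat F')^{1/2}+o(1)]$, where $\hat F$ is the greatest convex
minorant of $F$.

Number the elements of $B$ from zero, in base $b=\lceil|B|^{1/p}\rceil$. Two
indices whose highest differing digit is the $j^{\rm th}$ are less than $b^j$
apart. By (i), $m(B)$ is bounded above by the GREM with $F(jx/p)=W(jx/p)$.
For a lower bound take $b=\lfloor|B|^{1/p}\rfloor$, and keep the $p$-digit
indices with all digits even. Two such indices are at least $b^{j-1}$ apart,
which gives the GREM with $F(jx/p)=W((j-1)x/p)$. As $p\to\infty$, both convex
minorants tend to $\hat W_x$. Their slopes converge almost everywhere and
have integrals at most 1, so the integrals of the square roots converge. This
proves the formula for $m(B)$.

Monotonicity of $\cE$ follows. Covering a run of length $n^{x}$ by runs of
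length $n^{x'}$, and applying (ii) to $X-X_1$, gives
$\cE(x)-\cE(x')=O(\sqrt{x-x'})$ for $x'<x$. Hence $\cE$ is continuous.

For Eq.~\eqref{tail}, fix $\delta>0$, take $x'<x$ close to $x$, and set
$s_0=n^{x'}$. Up to a common random constant, $X=Y+Y'$, where $Y$ contains
the white noise and the moving increments of length at most $s_0$, and $Y'$
is independent of $Y$. The part $Y$ has variance at most $2L$ and is
independent at distances beyond $s_0$. The variogram of $Y'$ at distance $t$
is at most $[V(t)-V(s_0)]^++S(s_0)$.

On a run of $\lfloor s_0/2\rfloor$ indices, $Y'$ therefore has mean maximum
$O(\sqrt L)$. By (ii), the maximum of $Y$ on such a run exceeds
$2L[\cE(x')-\delta]$ with probability at least $1/2$. Since $B$ contains at
least $n^c$ independent runs, $\max_BY$ exceeds this level except with
probability $2^{-n^c}$. Let $I$ be the location of $\max_BY$. Then
\[
 \max_BX-\bar X_B\ge Y_I-\bar Y_B+(Y'_I-\bar Y'_B).
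\]
The variance of $\bar Y_B$ tends to zero. Given $Y$, the last term is a
centered Gaussian of variance at most $4L[W(x)-W(x')+o(1)]$. If $x'$ is close
enough to $x$, each of these two terms exceeds $\delta L$ in absolute value
with probability at most $n^{-5}$. Taking $\delta$ small proves the lemma.

\section{TEMPERATURES NEAR A RECORD}
\label{near}

Fix an index $i$ of an array. For $j\ne i$, put $d_j=|t_j-t_i|$ and
$U_j=X_i-X_j$. Consider the event
\[
 \cA=\{U_j>b_j\text{ for all }j\ne i\},
\]
where the barriers $b_j$ are at most a constant $b\ge0$. Define
\begin{equation}
 q_j=-\frac{\partial\ln\Prob(\cA)}{\partial b_j}\ge0,\qquad Q=\sum_jq_j .
\end{equation}
Thus $q_j$ is the conditional density for year $j$ to tie with its barrier.
The next lemma is the central step. It applies to arbitrary sequences of
arrays, indices, and barriers, so its limits are uniform in these choices.

\begin{lemma}
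\label{ties}
(a) $Q\le\beta+o(1)$.

(b) Suppose also that $\Prob(\cA)\ge n^{-3}$ and that, for each $x<1$ and all
large $n$, $b_j\ge-1$ whenever $d_j\le n^x$. Then
\[
 Q\to\beta,\qquad \sum_jq_jV'(d_j)\to0,\qquad \sum_jq_jS(d_j)\to2J,
\]
where $J=(\lambda+\lambda_+)/\sqrt{\lambda_+}-\sqrt{\lambda_-}$.
\end{lemma}

The mechanism is a feedback. Ties push the earlier temperatures down relative
to $X_i$, while a group of years that has been pushed down by more than its
own mean maximum produces almost no ties.

\subsection{Upper bound on the density of ties}
\label{upper}

Gaussian integration by parts gives
\begin{equation}
\label{ibp}
 \langle U_j|\cA\rangle=\sum_l\Gamma_{jl}\,q_l,\qquad
 \Gamma_{jl}=\langle U_jU_l\rangle=V(d_j)+V(d_l)-V_{jl}.
\end{equation}
The function $\tilde V=V-S$ is nondecreasing and at least $(1-\kappa)V$.
Since $V_{jl}\le V(d_j+d_l)$, concavity gives
$\Gamma_{jl}\ge\tilde V(d_j\wedge d_l)$.

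Group the indices into blocks $B_r=\{j\ne i:\ell_r\le d_j<\ell_{r+1}\}$,
where $\ell_r=2^r-1$ and $r\ge0$. Write $V_r=V(\ell_r)$ and
$q(B_r)=\sum_{j\in B_r}q_j$. By (H1), $V_{r+1}/V_r$ is bounded, and both this
ratio and $\tilde V(\ell_r)/V_r$ tend to 1 as $r\to\infty$, uniformly in $n$.
For $j\in B_r$,
\[
 \langle U_j|\cA\rangle\ge\mu_r\equiv\sum_lq_l\tilde V(\ell_r\wedge d_l).
\]
With the gap $g_r=\mu_r-m(B_r)-b-1$, we claim that
\begin{equation}
\label{block}
 q(B_r)\le2e^{-g_r^2/4V_{r+1}}\qquad\text{if }g_r\ge2\sqrt{V_{r+1}} .
\end{equation}

Indeed, if $U_j\le b_j+1$ for some $j\in B_r$, then
$\max_{B_r}(\langle U_j|\cA\rangle-U_j)\ge m(B_r)+g_r$. By (iv), the positive
exponential moments of this maximum, given $\cA$, are at most those of the
unconditioned $\max_{B_r}(-U_j)$. The latter has mean $m(B_r)$, and its
components have variance at most $2V_{r+1}$. By (ii), our event has
conditional probability $P\le e^{-g_r^2/4V_{r+1}}<1/2$. On the other hand,
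$\Prob(U_j>b_j+y\text{ on }B_r\,|\,\cA)$ is log-concave in $y\ge0$ by (iii),
with value 1 and slope $-q(B_r)$ at $y=0$. Hence $1-P\le e^{-q(B_r)}$, which
proves Eq.~\eqref{block}.

Next, $|B_r|=O(2^r)$, and comparison with independent variables gives
\begin{equation}
\label{mblock}
 m(B_r)\le\sqrt{2V_{r+2}\ln|B_r|}\le[\beta+o(1)]\,\tilde V(\ell_r)
\end{equation}
uniformly in $r$. Here we used Eq.~\eqref{units}: its last part for large
$r$, and $w\to\infty$ for bounded $r$. Since $V_r\ge w\vee cr$, we also have,
for every $c'>0$,
\begin{equation}
\label{sum}
 \sum_rV_{r+1}e^{-c'V_r}\to0 .
\end{equation}
Let $Q_r=\sum_{r'\ge r}q(B_{r'})$, so that $\mu_r\ge Q_r\tilde V(\ell_r)$. If
$Q_r\ge\beta+\epsilon$, then $g_r\ge cV_r$. By Eqs.~\eqref{block} and
\eqref{sum}, all such blocks together carry mass $o(1)$. The remaining blocks
carry less than $\beta+\epsilon$. This proves part (a).

\subsection{Lower bound and absence of clustering}

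Assume now the conditions of part (b). Fix $x\in(0,1)$, and let $B$ be a run
of $\lceil n^x\rceil$ indices adjacent to $i$. For any $l$, all but a
fraction $O(1/L)$ of the $j\in B$ satisfy $|t_j-t_l|\ge(d_l\vee n^x)/L$. Since
$S$ is bounded beyond $n^{x/2}$, these $j$ have
$V_{jl}\ge V(d_l\vee n^x)-o(L)$. The average of $\Gamma_{jl}$ over $j\in B$
is therefore at most $V(d_l\wedge n^x)+o(L)$, uniformly in $l$.

On $\cA$ we have $X_i-\bar X_B\ge\max_BX-\bar X_B-1\ge-1$, and the event in
Eq.~\eqref{tail} has conditional probability at most $1/n$. Averaging
Eq.~\eqref{ibp} over $B$ and using $Q=O(1)$, we obtain
\begin{equation}
\label{lower}
 \sum_lq_lV(d_l\wedge n^x)\ge2L[\cE(x)-o(1)] .
\end{equation}

All relevant values of $V$ are below $3L$, so
$V(\ell_r\wedge d_l)\ge V_rV(d_l)/3L$. Equation~\eqref{lower} then gives
$\mu_r\ge c_0V_r$ for all $r$, with $c_0>0$. Call a block {\em steep} if
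$V_r\ge K_0(r+1)$. By the first inequality in Eq.~\eqref{mblock}, we can
choose the constant $K_0$ so that steep blocks have $m(B_r)\le c_0V_r/2$.
Equations~\eqref{block} and \eqref{sum} yield
\begin{equation}
\label{steep}
 \sum_{r\text{ steep}}q(B_r)V_{r+1}\to0 .
\end{equation}
Every other block has $r\ge w/K_0-1\to\infty$, and on it $S=O(1)$ by (H1).
Hence $V'(d)=S(d)/d\to0$ on those blocks, while $V'\le V(1)\le V_{r+1}$ on
steep ones. This proves $\sum_jq_jV'(d_j)\to0$.

\subsection{Distribution of ties over time scales}

Place the mass $q_l$ at the point $\ln(d_l\vee1)/L$, and pass to a
subsequence on which these measures converge to a measure $\nu$ on $[0,1]$.
Its total mass is at most $\beta$. Outside the steep blocks
$V(d_l)=O(\ln d_l)$, so mass that tends to $x=0$ also has $V(d_l)/2L\to0$.
Consequently, the masses $q_l$ placed at $V(d_l)/2L$ converge to the image
$\pi$ of $\nu$ under $W$. Define
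\[
 u(\omega)=\int(\omega\wedge\omega')\,\pi(d\omega').
\]
By Eq.~\eqref{lower} and continuity,
\begin{equation}
\label{obstacle}
 u(W(x))\ge\cE(x),\qquad 0<x\le1 .
\end{equation}

We compare $\nu$ with the zero-temperature overlap measure of the continuous
GREM \cite{GREM}, which we now construct. Write $\hat W=\hat W_1$, and call
$x$ a contact point if $\hat W(x)=W(x)$. Both endpoints are contact points.
The function $\hat W$ is affine between contact points, and its derivative
equals $W'$ at interior ones. So $\hat W'$ is continuous and rises from
$\lambda_-$ to $\lambda_+$. Define $\nu_*$ on $(0,1]$ by
\[
 \nu_*([x,1])=\hat W'(x)^{-1/2}.
\]
It has mass $\beta$ and is carried by the contact points. Define $\pi_*$ and
$u_*$ from $\nu_*$ as above. Then
\begin{equation}
\label{star}
 u_*(W(x))\ge\cE(x),\qquad\text{with equality at contact points.}
\end{equation}
At a contact point, $\hat W_x$ is the restriction of $\hat W$, and
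$u_*(W(x))=\int_0^x\hat W'(y)\,\nu_*([y,1])\,dy=\cE(x)$. For any other $x$,
let $x_0$ be the preceding contact point. Put $\Lambda=\hat W'(x)$ and
$D=W(x)-W(x_0)\ge\Lambda(x-x_0)$. By the Cauchy--Schwarz inequality,
\[
 \cE(x)-\cE(x_0)\le\sqrt{(x-x_0)D}\le D/\sqrt\Lambda
 =u_*(W(x))-u_*(W(x_0)),
\]
which completes Eq.~\eqref{star}.

Equations~\eqref{obstacle} and \eqref{star} show that $u\ge u_*$ almost
everywhere for $\pi_*$. We next show that $u\le u_*$ almost everywhere for
$\pi$. Uniformly over blocks that are not steep,
\[
 \mu_r=2L[u(V_r/2L)+o(1)],\qquad m(B_r)\le2L[u_*(V_r/2L)+o(1)].
\]
The first relation holds because replacing $\tilde V$ by $V$ changes $\mu_r$
by $O(1)$, in view of Eq.~\eqref{steep} and the bound on $S$. For the second,
$B_r$ lies in a run of $O(2^r)$ indices, and we apply Lemma~\ref{max} and
Eq.~\eqref{star}; if $r=o(L)$, then $m(B_r)=o(L)$ by Eq.~\eqref{mblock}. Now
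suppose that $u(\omega)>u_*(\omega)$. The non-steep blocks with values of
$V/2L$ near $\omega$ then have $g_r\ge cL$. There are $O(L)$ of them, so by
Eq.~\eqref{block}, $\pi$ vanishes near $\omega$.

The usual energy argument of potential theory now applies:
\[
 \int_0^1\big(\pi[\omega,1]-\pi_*[\omega,1]\big)^2d\omega
 =\int(u-u_*)\,d(\pi-\pi_*)\le0 .
\]
Thus $\pi=\pi_*$ on $(0,1]$. This uses up the available mass $\beta$, so
$Q\to\beta$ and $\nu(\{0\})=0$.

Finally, Eqs.~\eqref{units} and \eqref{steep}, with the bound on $S$ outside
steep blocks, give $\sum_jq_jS(d_j)\to2\int W'd\nu$. The value of $W'(x)$ is
determined by $W(x)$, since $W'$ vanishes on every interval where $W$ is
constant. We may therefore replace $\nu$ by $\nu_*$. Separating the atom at
1,
\[
 \int W'd\nu_*=\int_{\lambda_-}^{\lambda_+}\frac{dz}{2\sqrt z}
 +\frac{\lambda}{\sqrt{\lambda_+}}=J .
\]
The limits do not depend on the subsequence, and Lemma~\ref{ties} is proved.

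\section{MAGNITUDE AND FREQUENCY OF RECORDS}
\label{freq}

\subsection{Size of the jumps}
\label{jumps}

For later use we include a trend and consider the records of $X_t+vt$, where
$-O(1/n)\le v\le n^{-1+o(1)}$. Let $p_n(v)$ be the record probability and
$D_n(v)=\langle\Delta_n\rangle$. For $y\ge0$, the probability
$G(y)=\Prob(\Delta_n>y)$ equals $\Prob(\cA)$ with $t_j=j$, $i=N=n$, and
$b_j=y-v(n-j)$. Hence $-G'/G=Q$.

To apply Lemma~\ref{ties}(b) we need a lower bound on $G$. Without a trend,
the largest of $2n$ temperatures exceeds $n-1$ consecutive neighbors on at
least one side. The law of the increments is invariant under shifts and time
reversal, so $p_n(0)\ge1/2n$. By part (a), raising all barriers from 0 to a
constant $b$ costs at most a factor $e^{(\beta+1)b}$. Thus $G(y)\ge c/n$ for
bounded $y$, and part (b) gives $-G'/G\to\beta$ uniformly on bounded
intervals.

Therefore $G(y)/G(0)\to e^{-\beta y}$. Log-concavity gives
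$G(y)\le G(0)e^{-\beta y/2}$ for all $y\ge0$ and large $n$, so we may
integrate over $y$:
\begin{equation}
\label{pD}
 p_n(v)=[\beta+o(1)]\,D_n(v).
\end{equation}
This proves the statement about jumps in Theorem~\ref{main}.

\subsection{Rate of new records}
\label{rate}

Set $v=0$ and $m_t=\langle\max_{s\le t}X_s\rangle$, so that
$D_t=m_t-m_{t-1}$. We show that for fixed positive integers $k$ and $l$, and
$n'=\lfloor n/l\rfloor$,
\begin{equation}
\label{incr}
 m_{kn'}-m_{n'}\to(J+1/\beta)\ln k=(\rho/\beta)\ln k .
\end{equation}
This is much finer than Lemma~\ref{max}, whose error is $o(L)$. We pass from
$n'$ to $kn'$ observations in two stages: each year is first sampled $k$
times, and the samples are then spread out. Specifically, let $m(\theta)$ be
the mean maximum of the array
\[
 t_i(\theta)=(1-\theta)\lceil i/k\rceil+\theta i,\qquad
 1\le i\le kn',\quad 0\le\theta\le1,
\]
for which $\alpha=\theta+(1-\theta)/k$. Let $\cA_i$ be the event that $X_i$
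is the maximum, and let $q^{(i)}_j$ and $Q^{(i)}$ refer to this event. The
events with $\Prob(\cA_i)<n^{-3}$ have total probability $O(n^{-2})$. We use
Lemma~\ref{ties}(a) for these and Lemma~\ref{ties}(b) for all others.

{\em Spreading.} The mean Hessian of the maximum has off-diagonal entries
$-\Prob(\cA_i)q^{(i)}_j$ and zero row sums. The standard Gaussian
interpolation formula therefore reads
\[
 \frac{dm}{d\theta}=\frac12\sum_i\Prob(\cA_i)\sum_{j\ne i}q^{(i)}_j\,
 \frac{dV_{ij}}{d\theta}.
\]
With $d=|t_i-t_j|$ we have
$dV_{ij}/d\theta=(\alpha'/\alpha)S(d)+O(V'(d))$, which is always $O(L)$.
Lemma~\ref{ties} gives $dm/d\theta=(\alpha'/\alpha)J+o(1)$ uniformly in
$\theta$. Hence $m(1)-m(0)\to J\ln k$, where $m(1)=m_{kn'}$.

{\em Repeated sampling.} We have
$m(0)=\langle\max_{s\le n'}[Z(s)+\sqrt w\,\eta_s]\rangle$, where $\eta_s$ is
the largest of $k$ standard normals. Couple $\eta_s$ to a standard normal
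$\xi_s$ by $\Phi(\eta_s)^k=\Phi(\xi_s)$, with $\Phi$ the normal distribution
function. Let $I$ and $I'$ be the locations of the maxima with noises $\xi$
and $\eta$, respectively. Evaluating each field at the maximizer of the
other,
\begin{equation}
\label{sandwich}
 \sqrt w\,\langle\eta_I-\xi_I\rangle\le m(0)-m_{n'}
 \le\sqrt w\,\langle\eta_{I'}-\xi_{I'}\rangle .
\end{equation}
As a function of either $z=\xi$ or $z=\eta$, the difference $\eta-\xi$ is
$O(1+|z|)$, and it is asymptotic to $(\ln k)/z$ as $z\to+\infty$.

Both $\xi_I$ and $\eta_{I'}$ have the law of the white-noise variable at the
maximum of an array. In any array, integration by parts and fact (iv) give
\begin{equation}
\label{white}
 \langle\xi_i|\cA_i\rangle=\sqrt w\,Q^{(i)},\qquad
 \Prob\big(|\xi_i-\sqrt w\,Q^{(i)}|>z\,\big|\,\cA_i\big)\le2e^{-z^2/2}.
\end{equation}
So these variables lie within $\epsilon\sqrt w$ of $\beta\sqrt w$, except on
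events that contribute $O(wn^{-2}+we^{-cw})$ to Eq.~\eqref{sandwich}. This
error vanishes, since $w\to\infty$ and $w\le2L$. Both sides of
Eq.~\eqref{sandwich} thus tend to $(\ln k)/\beta$, which proves
Eq.~\eqref{incr}.

We finish with a monotonicity argument like that of Ref.~\cite{AGP}. Because
the increments are stationary, $D_t$ is nonincreasing. For $l\ge2$ and large
$n$,
\[
 \frac{m_{(l+2)n'}-m_{(l+1)n'}}{n'}\le D_n\le
 \frac{m_{ln'}-m_{(l-1)n'}}{n'} .
\]
Letting $n\to\infty$ and then $l\to\infty$ gives $nD_n\to\rho/\beta$.
Together with Eq.~\eqref{pD}, this proves Theorem~\ref{main}.

\subsection{Number of records in a single series}

The excess in Eq.~\eqref{onea} is present in typical series. Under
Eq.~\eqref{index}, the number $\mathcal N_n$ of records in $n$ years obeys
\begin{equation}
\label{lln}
 \big\langle|\mathcal N_n/\ln n-(1+a)|\big\rangle\to0 .
\end{equation}

To see this, use Eq.~\eqref{array} with $t_i=i$ in the original units, so
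that $w$ is fixed and $\beta_t\to\infty$. Let $\sigma_t$ be the indicator of
a record in year $t$. Given $Z$ and the earlier $\xi$'s, a record occurs when
$\xi_t$ exceeds a known threshold $z_t$, and
$\Delta_t=\sqrt w\,(\xi_t-z_t)^+$. By Eq.~\eqref{white} and the jump law,
$z_t/(\beta_t\sqrt w)\to1$ in probability given a record.

Let $E_t$ be the event that this ratio is within $\epsilon_t$ of 1, with
$\epsilon_t\to0$ slowly. Since $\beta_t\Delta_t$ is uniformly integrable
given a record, the complement of $E_t$ contributes $o(1/t)$ to
$\langle\sigma_t+\beta_t\Delta_t\rangle$. On $E_t$, the variable
$\sigma_t-\beta_t\Delta_t$ has conditional mean $o(1-\Phi(z_t))$ and
conditional second moment $O(1-\Phi(z_t))$, and
$\langle1-\Phi(z_t)\rangle=p_t$. Orthogonality of martingale increments then
gives $\langle|\mathcal N_n-\sum_{t=2}^n\beta_t\Delta_t|\rangle=o(L)$.

The last sum has mean $[1+a+o(1)]L$. Summation by parts writes it as a linear
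combination of the variables $\max_{s\le t}(X_s-X_1)$. Since $\beta_t$ is
eventually increasing, the absolute values of the coefficients add up to
$O(\beta_n)$. By (ii), the sum has standard deviation
$O(\beta_n\sqrt{V(n)})=O(\sqrt L)$, which proves Eq.~\eqref{lln}.

\section{LINEAR WARMING}
\label{warm}

Let $p_n^+$ and $p_n^-$ be the probabilities of a record high and of a record
low for the temperature $X_t+vt$. We state the result in the original units.

\begin{theorem}
\label{trend}
Assume (H1)--(H3) and $0\le v\le n^{-1+o(1)}\sqrt{V(n)}$. Then
\begin{equation}
\label{diff}
 p_n^+-p_n^-=\beta_nv+o(\beta_nv+1/n).
\end{equation}
Up to factors $1+o(1)$, $p_n^+$ lies between $\rho/n+\beta_nv/2$ and
$\rho/n+\beta_nv$. The jumps of record highs obey the limit law of
Theorem~\ref{main}.
\end{theorem}

Return to the units $V(n)=2L$, and let
$m_n(v)=\langle\max_{t\le n}(X_t+vt)\rangle$. Time reversal gives
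$m_n(v)=m_n(-v)+v(n+1)$, and hence the exact relation
\begin{equation}
\label{rule}
 D_n(v)-D_n(-v)=v .
\end{equation}
Since $D_n$ is convex and nondecreasing in $v$, it follows that
$D_n(0)+v/2\le D_n(v)\le D_n(0)+v$. Section~\ref{jumps} now gives the bounds
on $p_n^+$ and the jump law. By symmetry, $p_n^-=p_n(-v)$. Along a
subsequence with $nv$ bounded, Eq.~\eqref{pD} applies to both signs of $v$,
and Eq.~\eqref{rule} gives Eq.~\eqref{diff}. Along a subsequence with
$nv\to\infty$, both $p_n^-\le p_n(0)$ and $D_n(-v)\le D_n(0)$ are $o(v)$, and
the same conclusion holds. This proves the theorem.

Warming thus overtakes persistence when $\beta_nvn$ is of order $\rho$. We
also obtain the long-time rate $p_\infty^+=\lim_np_n^+$, a quantity studied
in Refs.~\cite{BR,RP,FWK}. Under Eq.~\eqref{index},
\begin{equation}
 p_\infty^+\sim v\sqrt{2\ln(1/v)/V(1/v)}\qquad\text{as }v\to0 .
\end{equation}
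Indeed, Theorem~\ref{trend} gives this form for $p_n^+$ at
$n=\lceil v^{-1}\ln^3(1/v)\rceil$. Moreover $V(d)\le Ld/n$ for $d\ge n$ and
large $n$, so
$0\le p_n^+-p_\infty^+\le\sum_{d\ge n}e^{-v^2d^2/4V(d)}=o(v)$.

\section{RECORDS IN $1/f$ NOISE}
\label{pink}

For $1/f$ noise of fixed strength, $LV(1)/V(n)$ stays bounded and (H3) fails.
Ties between neighboring years need no longer be negligible. A universal law
survives if we count only the fall of long-standing records.

\begin{theorem}
\label{two}
Let $V$ be independent of $n$, positive, nondecreasing, concave, and
continuously differentiable, with $V'(1)<V(1)$. Suppose that
$S(t)\to S_\infty\in(0,\infty)$ and that $V(t)-S_\infty\ln t$ converges. Let
$\tau_n\to\infty$ with $\tau_n=n^{o(1)}$. Without a trend, the probability
that year $n$ breaks a record at least $\tau_n$ years old is $[2+o(1)]/n$.
\end{theorem}

Choose units with $S_\infty=2$. Then $V(n)=2L+O(1)$, and (H1) and (H2) hold
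with $W(x)=\cE(x)=x$ and $\beta=1$. Take $i=N=n$, $t_j=j$, and $b_j=y\ge0$,
with $y$ bounded. Let $Q_{\rm old}$ be the sum of the $q_j$ with
$d_j\ge\tau_n$.

The proofs of Lemma~\ref{max} and Eq.~\eqref{block} did not use $w\to\infty$.
We still have $V_r\ge c(r+1)$ and $m(B_r)=O(V_r)$. Hence
Eq.~\eqref{block} gives $q(B_r)\le2e^{-cV_r}$ whenever $Q_r$ exceeds a large
constant, and so $Q=O(1)$. Equation~\eqref{mblock} remains true as
$r\to\infty$. Starting the last argument of Sec.~\ref{upper} from the block
at distance $\tau_n$ gives $Q_{\rm old}\le1+o(1)$.

Since $Q=O(1)$, we again have $G(y)\ge c/n$, so Eq.~\eqref{lower} holds. Take
$x=1/2$ there. The terms with $d_l<\tau_n$ contribute $O(\ln\tau_n)=o(L)$,
and the others at most $Q_{\rm old}[L+O(1)]$. Thus $Q_{\rm old}\to1$,
uniformly for bounded $y$.

The density for a jump of size $y$ over a record set in year $j$ is
$q_jG(y)$. The required probability is therefore
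\[
 \int_0^\infty Q_{\rm old}(y)\,G(y)\,dy=[1+o(1)]\,D_n .
\]
Large $y$ is harmless here: the integral beyond $y_0$ is at most $G(y_0)$,
log-concavity gives $G(y)\le G(0)e^{-y/2}$, and $Q=O(1)$ gives
$D_n\ge cG(0)$.

To find $D_n$ we use Theorems 1.3 and 1.4 of Ding, Roy, and Zeitouni
\cite{DRZ}, in the following special case. Consider centered Gaussian fields
on $\{1,\dots,N\}$ whose covariance is $\ln N-\ln(|i-j|\vee1)+O(1)$
uniformly. Suppose that the covariance minus $\ln N$ depends only on $N$ and
the lag, and converges at each fixed lag. Suppose also that the covariance at
$(xN,x'N)$ converges locally uniformly, for $x\ne x'$, to a continuous
function. Then the maximum converges in law when centered by its mean, and
also when centered by $\sqrt2\ln N-\frac{3}{2\sqrt2}\ln\ln N$. The difference
of the two centerings must therefore converge.

The matrix $[V(N)-V_{ij}]/2$ is a covariance by P\'olya's criterion, and it
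meets these conditions. Its variogram is $V/2$, so
\[
 m_N=2\ln N-\tfrac32\ln\ln N+\text{const}+o(1).
\]
The monotonicity argument of Sec.~\ref{rate} gives $nD_n\to2$, which proves
Theorem~\ref{two}.

\section{DISCUSSION}
\label{disc}

For the Gaussian series considered here, persistence affects records through
the growth of the variance on a logarithmic time axis. Three slopes of this
curve fix the record rate, and the smallest chord from the origin fixes the
size of the jumps. A power-law correlation with a fixed exponent leaves the
$1/n$ law intact, which accounts for the insensitivity reported in
Ref.~\cite{RP}. Between that case and $1/f$ noise lies the continuous family
of laws $(1+a)/n$.

Two consequences bear on the attribution of records, both under (H1)--(H3).
(i) If the variance per $e$-fold of time does not increase with the time
scale, persistence can at most double the asymptotic record rate. (ii)
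Persistence enhances record highs and lows equally, whereas a slow trend
separates them by $\beta_nv$.

Several limitations remain. Our results are asymptotic, and we give no error
bounds for a series of a century or so. Without a trend, the record
frequencies carry over to any strictly increasing transformation of $X_t$,
but we have not treated other non-Gaussian series or oscillating
correlations. Finally, for $1/f$ noise of fixed strength we have shown only
that the total rate, including the fall of recent records, lies between
$[2-o(1)]/n$ and a constant times $1/n$.

\end{document}
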